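# Noise Limits for Bounded Stabilization Experiments in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which property of a multivariable plant decides how much process noise a stabilization experiment can tolerate, and what does a common quadratic Lyapunov function cost? We consider discrete-time plants with $n$ states, $m$ amplitude-bounded inputs, exact state measurements, and a spectral-norm disturbance budget proportional to the square root of the experiment length. The input may be designed with plant knowledge, which the certificate may not use. For every plant, one explicit ratio of Gramians determines the long-horizon tolerance of predetermined experiments within a factor $30(n+1)\sqrt m$. This holds for individual stabilizability, for a common gain, and for a common quadratic certificate. Sinusoids at no more than $2n+2$ frequencies reach the lower bound, whose order in $n$ is optimal. If individual stabilizability is also required of complex consistent models, and the plant has no eigenvalue on the unit circle, the worst-case price of a quadratic certificate in long experiments is exactly $\sqrt{n+1}$.

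## I. Introduction

A noisy record is consistent with many plants. One may ask that each of them be stabilizable, that one gain stabilize all of them, or that this gain come with one quadratic Lyapunov function. The last requirement is the one normally computed. This paper estimates the noise that bounded experiments tolerate under each requirement and bounds the gaps between them.

Peregudin and Dinh [1] solved the scalar problem exactly. In higher dimensions they obtained an upper bound from each real left eigenvector. They left open both matching constructions and the gap between common gains and quadratic certificates. Their subsequent paper [2] compares the best tolerance for quadratic certification with the least singular value of the controllability matrix. That comparison assumes a bounded spectral radius and spectral separation near the unit circle, and they show that it can fail without the separation.

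For a given record, the informativity framework [3], the matrix S-lemma [4], and Petersen's lemma [5] supply tests for quadratic stabilization. Tests that avoid a common Lyapunov function appear in [6], [7]. Comparisons of input and disturbance Gramians have been proposed as measures of disturbance rejection and resilience [8], [9].

We show that such a comparison governs all three noise limits in long predetermined experiments. No assumption on the spectrum is needed, and the constants depend only on $n$ and $m$. We then find an exact constant. On a record that returns to its initial state, stabilizability of all complex models within radius $\sqrt{n+1}\,d$ implies a quadratic certificate at radius $d$. The same factor applies to long experiments on plants without unit-circle eigenvalues, where it cannot be reduced.

The proofs use Clark's quadrature [10], a Hankel estimate as in [11], and a factorization from Ando's work on the numerical radius [12]. Running an unstable adverse trajectory backward is an idea from [1].

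## II. Problem and Noise Limits

Consider the real system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\qquad \|u_k\|_\infty\le\bar u, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $\bar u>0$. The matrices $X,Y,U,W$ have columns $x_k,x_{k+1},u_k,w_k$ for $0\le k<T$. Unmarked norms are Euclidean or spectral. A disturbance is admissible if $\|W\|\le d=\varepsilon\sqrt T$, and the consistent models form
$$\Sigma_d=\{(A',B')\text{ real}:\|Y-A'X-B'U\|\le d\}.$$

As in [1], a record meets

- *level 1* if every pair in $\Sigma_d$ is stabilizable;
- *level 2* if one gain $K$ makes every $A'+B'K$ Schur;
- *level 3* if, for some such $K$, these matrices share a quadratic Lyapunov function.

We also use *level H*, named for the Hautus test: every complex pair satisfying the same residual bound is stabilizable. It implies level 1.

Let $\varepsilon_i(T)$ be the supremum of the noise levels at which some predetermined input of length $T$ meets level $i$ for every admissible disturbance. The supremum of the empty set is zero. Thus $\varepsilon_3\le\varepsilon_2\le\varepsilon_1$ and $\varepsilon_H\le\varepsilon_1$. Following [2], let $\Gamma$ be the level-3 supremum over all lengths and all deterministic causal input policies. Inputs and policies may depend on $(A,B)$.

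The governing quantity is
$$\gamma=\lim_{L\to\infty}\gamma_L,\qquad
\gamma_L=\min_{\ell\ne0}\frac{\|\ell\,[B\;\;AB\;\cdots\;A^{L-1}B]\|}{\|\ell\,[I\;\;A\;\cdots\;A^{L}]\|}. \tag{2}$$
Real and complex rows $\ell$ give the same minimum. For a scalar plant, $\gamma=|b|/\max\{1,|a|\}$.

To evaluate (2), let $\Pi_s,\Pi_c,\Pi_u$ be the spectral projections of $A$ for eigenvalues inside, on, and outside the unit circle. Define
$$\gamma_s^2=\min_{\ell=\ell\Pi_s\ne0}\frac{\sum_{k\ge0}\|\ell A^kB\|^2}{\sum_{k\ge0}\|\ell A^k\|^2},\qquad
\gamma_u^2=\min_{\ell=\ell\Pi_u\ne0}\frac{\sum_{k\ge1}\|\ell A^{-k}B\|^2}{\sum_{k\ge0}\|\ell A^{-k}\|^2},$$
with negative powers taken on the relevant invariant subspace. Let $\gamma_c$ be the least $\|\ell B\|$ over complex unit left eigenvectors whose eigenvalues have modulus one. Empty minima are infinite.

**Lemma 1 (Three spectral parts).** *The limit (2) exists and equals $\min\{\gamma_s,\gamma_c,\gamma_u\}$.*

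The proof is in the Appendix. In particular, $\gamma>0$ exactly when $(A,B)$ is controllable.

**Theorem 1 (Noise limits in every dimension).** *For every plant (1),*
$$\frac{\bar u\gamma}{21(n+1)}\le\liminf_{T\to\infty}\varepsilon_3(T)\le\limsup_{T\to\infty}\varepsilon_1(T)\le\sqrt{2m}\,\bar u\gamma,
\qquad \Gamma\le\sqrt m\,\bar u\gamma. \tag{3}$$
*The lower bound is reached by concatenating sinusoids at no more than $2n+2$ frequencies. If $A$ has no eigenvalue on the unit circle, the frequencies depend only on its eigenvalues. For all $n,m$, some controllable plant has $\varepsilon_1(T)\le3\bar u\gamma/n$ at every horizon.*

Hence the three long-horizon tolerances differ by at most $30(n+1)\sqrt m$. Moreover, no causal experiment of any length beats long sinusoidal experiments at level 3 by more than $21(n+1)\sqrt m$.

For example, take $A=\operatorname{diag}(a_1,a_2)$ with $|a_i|<1$, and $B=(1,1)^\top$. Then
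$$\gamma^2=1-\sqrt{1-\varrho^2},\qquad \varrho=\frac{|a_1-a_2|}{1-a_1a_2}.$$
As $\varrho\to0$, the tolerances vanish, whereas the real-mode bound of [1] stays above $\bar u/2$. For $a_j=1-jh$ and $h\to0$, the controllability matrix degenerates but $\varrho\to1/3$. This recovers the slow-actuation effect found in [2].

**Theorem 2 (The price of a quadratic certificate).**

*(a) Suppose a record has $x_T=x_0$, not necessarily zero, and $\Sigma_d\neq\emptyset$. Then level H at radius $\sqrt{n+1}\,d$ implies level 3 at radius $d$.*

*(b) If $A$ has no eigenvalue on the unit circle, then*
$$\limsup_{T\to\infty}\varepsilon_H(T)\le\sqrt{n+1}\,\liminf_{T\to\infty}\varepsilon_3(T). \tag{4}$$

*(c) For every $n$, the factor in (4) is the least possible, even for $m=1$.*

*Proof outline.* A minimizing row for $\gamma$ is a state direction that a small disturbance can keep quiet. This gives the upper bounds. For the lower bound, frequencies adapted to the eigenvalues control a Hankel norm of the input response, and $\gamma$ converts that norm into a bound on the disturbance response. Theorem 2 follows from a trace inequality for a Riccati equation. We scale so that $\bar u=1$ throughout.

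## III. Record Margins and Adverse Disturbances

Define the margin $\mu(X,Y)\ge0$ by
$$\mu(X,Y)^2=\inf_f\frac{\sum_{j\ge0}\|f_jX-f_{j+1}Y\|^2}{\sum_{j\ge0}\|f_j\|^2}, \tag{5}$$
over nonzero finitely supported sequences of real rows. Square-summable sequences give the same value. Adding $E$ to $Y$ changes $\mu$ by at most $\|E\|$. We write $\|f\|_P^2=fPf^\top$.

**Lemma 2 (Record tests).** *Let $Y=AX+BU+W$ with $\|W\|\le d$.*

*(a) Level 3 holds if $\mu>d$. Conversely, level 3 implies $\mu\ge d-2\|W\|$.*

*(b) Level H fails exactly when $\|\ell(Y-\lambda X)\|\le d\|\ell\|$ for some complex $\ell\ne0$ and $|\lambda|\ge1$. If $\ell,\lambda$ are real, level 1 fails.*

Part (a) is a sequence form of [2, Lemma 3]. We include a proof.

*Proof:* Let $d<t<\mu$. The infimum of $\sum_j(\|f_jX-f_{j+1}Y\|^2-t^2\|f_j\|^2)$ subject to $f_0=f$ is a positive definite quadratic form $\|f\|_P^2$. With $Q=P+t^2I$, separating the first term gives
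$$\|f\|_Q^2\le\|fX-gY\|^2+\|g\|_P^2.$$
Thus $(fX-gY,g)\mapsto f$ is a well-defined contraction in these norms. Extend it to a contraction $(e,g)\mapsto eG+gG'$ on the whole space. Then $XG=I$ and $G'=YG$. Put $K=UG$. A consistent model with residual $E$ has $A'+B'K=(Y-E)G$, so
$$\|g(A'+B'K)\|_Q^2\le\|gE\|^2+\|g\|_P^2<\|g\|_Q^2\qquad(g\ne0).$$
Hence $Q^{-1}$ is a common Lyapunov matrix.

Conversely, let $K,Q^{-1}$ be a certificate, and first suppose $W=0$ and $d>0$. Put $Z=[X;U]$. If $hZ=0$, then $[A\;B]+vh$ is consistent for every column $v$. The closed loops are bounded, so $h[I;K]=0$. Therefore $G=Z^\dagger[I;K]$ satisfies $ZG=[I;K]$.

The consistent models $[A\;B]+EZ^\dagger$, $\|E\|\le d$, give $\|(gY+e)G\|_Q\le\|g\|_Q$ whenever $\|e\|\le d\|g\|$. The S-lemma supplies $\tau\ge0$ such that, for all $g,e$,
$$\|(gY+e)G\|_Q^2\le\|g\|_Q^2+\tau(\|e\|^2-d^2\|g\|^2).$$
Taking $g=0$ shows $\tau>0$, and taking $e=0$ shows $Q\succeq\tau d^2I$. Substitute $g=f_{j+1}$ and $e=f_jX-f_{j+1}Y$, and sum over $j$. This gives $\mu\ge d$. For general $W$, apply the result to $Y-W$ at radius $d-\|W\|$.

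For (b), an unstabilizable consistent pair supplies $\ell,\lambda$ by the Hautus test. Conversely, set
$$N=d^2I-Y(I-Z^\dagger Z)Y^\top\succeq0,\qquad h=[\lambda\ell\;\;0]-\ell YZ^\dagger.$$
The model $YZ^\dagger+\Delta$ is consistent exactly when $\Delta ZZ^\top\Delta^*\preceq N$, and the hypothesis says $\|hZ\|^2\le\ell N\ell^*$. Choose $\Delta=N\ell^*h/(\ell N\ell^*)$, or $\Delta=\ell^*h/\|\ell\|^2$ if $\ell N\ell^*=0$. This model is consistent, with $\ell A'=\lambda\ell$ and $\ell B'=0$. It is real when $\ell,\lambda$ are real. $\square$

**Lemma 3 (Confinement to a hyperplane).** *Let $F$ be Schur. Let the real unit row $\ell$ minimize $\sum_{k\ge0}\|\ell F^kH\|^2/\sum_{k\ge0}\|\ell F^k\|^2$, with minimum $c^2$. There is a causal linear map $u\mapsto v$, of $\ell^2$ gain at most $c$ on every horizon, such that*
$$\xi_{k+1}=F\xi_k+Hu_k+v_k,\quad\xi_0=0\qquad\Longrightarrow\qquad\ell\xi_k=0\ \text{ for all }k.$$

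*Proof:* The matrix $M=\sum_kF^k(HH^\top-c^2I)(F^k)^\top$ satisfies $M\succeq0$, $\ell M=0$, and $FMF^\top+HH^\top=M+c^2I$. Hence $[FM^{1/2}\;\;H]=[M^{1/2}\;\;cI]\,O$ for a contraction $O$. Run $[s_{k+1};e_k]=O[s_k;u_k]$ from $s_0=0$, and take $\xi_k=M^{1/2}s_k$ and $v_k=-ce_k$. Contractivity gives $\sum_{k<T}\|e_k\|^2\le\sum_{k<T}\|u_k\|^2$. $\square$

**Lemma 4 (Restarting at the origin).** *Consider a trajectory with admissible input, arbitrary $x_0$, and $\sum_{k\le T}\|x_k\|^2=O(T)$. It can be replaced by a trajectory from the origin with the same input. This increases $\|W\|$, and $\|\ell(Y-\lambda X)\|$ for all unit $\ell$ and all $\lambda$, by at most $O(T^{1/4})$.*

*Proof:* Choose $1\le t\le\lceil\sqrt T\rceil$ with $\|x_t\|^2=O(\sqrt T)$, and replace all earlier states by zero. Only the first $t$ columns of $W$ and $Y-\lambda X$ change. Their new total energy is $O(\sqrt T)$. $\square$

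We now prove the upper bounds in (3). Let the rows of $V$ be an orthonormal basis of a real left-invariant subspace, so that $VA=A_VV$. Then $\xi=Vx$ follows the plant $(A_V,VB)$. A disturbance $v$ for that plant is realized by $w=V^\top v$, with the same norm. By Lemma 1, it suffices to treat each spectral part separately.

*Stable part.* Lemma 3 gives $\ell X=\ell Y=0$ with $\|W\|\le\gamma_s\sqrt{mT}$. By Lemma 2(b), level 1 fails at noise $\gamma_s\sqrt m$, for every horizon and causal policy.

*Unit-circle part.* Use the subspace spanned by the real and imaginary parts of an eigenvector attaining $\gamma_c$. For $0<t<1$, apply Lemma 3 to $(tA_V,VB)$. Testing with that eigenvector shows $c\le\gamma_c$. At fixed $T$, the resulting causal maps and unit rows lie in compact sets. A subsequential limit as $t\to1$ gives the preceding conclusion at noise $\gamma_c\sqrt m$.

*Unstable part.* Take zero disturbance and $f_j=\ell A^{-j}$, where $\ell$ attains $\gamma_u$. Then $f_jX-f_{j+1}Y=-f_{j+1}BU$, so $\mu\le\gamma_u\sqrt{mT}$ under every policy. Lemma 2(a) completes the bound on $\Gamma$.

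For level 1, fix a predetermined input, put $F=A_V^{-1}$, and apply Lemma 3 in reversed time. This gives
$$\eta_k=F\eta_{k+1}-FVBu_k+v_k,\qquad\eta_T=0,\qquad \ell\eta_k=0,\qquad\sum_{k<T}\|v_k\|^2\le\gamma_u^2mT.$$
Set $v_T=0$ and $\xi_k=\eta_k-v_k$. Then
$$\xi_{k+1}=A_V\xi_k+VBu_k-v_{k+1},\qquad \ell\xi_k=-\ell v_k.$$
By the parallelogram law, one sign $\lambda=\pm1$ gives $\|\ell(Y-\lambda X)\|\le\gamma_u\sqrt{2mT}$ on this trajectory. Since $F$ is Schur, Lemma 4 applies uniformly over inputs. Every noise level above $\gamma_u\sqrt{2m}$ therefore defeats all sufficiently long experiments.

## IV. Sinusoidal Experiments That Reach the Lower Bound

Assume $\gamma>0$ and fix $\varepsilon<\delta<\gamma/(21(n+1))$. We construct an input for which every sufficiently long admissible record has $\mu\ge\delta\sqrt T$. Lemma 2(a) then gives level 3.

### A. Frequencies chosen from the eigenvalues

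Let $\chi$ be the monic polynomial whose roots are the $\nu$ eigenvalues of $A$ off the unit circle, with multiplicity. Replace each outer root $a$ by $1/\bar a$, and call the resulting list $\alpha_1,\dots,\alpha_\nu$. Set
$$\Theta(z)=z\prod_{i=1}^\nu\frac{z-\alpha_i}{1-\bar\alpha_iz},\qquad \mathcal Z=\{z:\Theta(z)=\pm\omega\}.$$
Here $|\omega|=1$ is chosen so that $\mathcal Z$ contains no eigenvalue of $A$. The set $\mathcal Z$ consists of $2\nu+2$ points of the unit circle.

**Lemma 5 (Sampling).** *Let $\phi=\pi/\chi$, where $\pi$ is a row of polynomials of degree at most $\nu$. Write $\phi(z)=\sum_{k\in\mathbb Z}\phi_kz^{-k}$ on the circle, and put $s^2=\sum_{z\in\mathcal Z}\|\phi(z)\|^2$. Then*
$$\|\phi_0\|^2\le s^2/2,\qquad\sum_k|k|\,\|\phi_k\|^2\le s^2/2.$$

The proof is in the Appendix. We combine it with the following estimate. If $h_k=\ell F^{k-1}H$ and $F$ is Schur of size $n'$, then
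$$\sum_{k\ge1}\|h_k\|\le2\sqrt{n'}\Bigl(\sum_{k\ge1}k\|h_k\|^2\Bigr)^{1/2}. \tag{6}$$
Indeed, the block Hankel matrix $(h_{i+j-1})$ has rank at most $n'$ and squared Frobenius norm $\sum k\|h_k\|^2$. The sum of the block norms along any diagonal is at most its nuclear norm. Two adjacent diagonals contain all the $h_k$.

On the unit circle, define
$$R(z)=(zI-A)^{-1}(I-\Pi_c)=\sum_kG_kz^{-k},\qquad
G_k=\begin{cases}A^{k-1}\Pi_s,&k\ge1,\\-A^{k-1}\Pi_u,&k\le0,\end{cases}$$
using the series at unit-circle eigenvalues. For complex rows $p,q$, put
$$r=p-qA,\qquad\phi(z)=rR(z)B-qB,$$
and let $s$ be as in Lemma 5. Apply the definition of $\gamma_s$ to each $rG_i$ with $i\ge1$, and that of $\gamma_u$ to each $rG_i$ with $i\le0$. Summing gives
$$\sum_{k\ge1}k\|rG_k\|^2+\sum_{k\le0}(1-k)\|rG_k\|^2\le\gamma^{-2}\sum_k|k|\,\|rG_kB\|^2\le\frac{s^2}{2\gamma^2}.$$
Now apply (6) separately to the stable and unstable parts, whose dimensions sum to at most $n$. Cauchy–Schwarz and Lemma 5 yield
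$$\sum_k\|rG_k\|\le\frac{\sqrt{2n}}{\gamma}\,s,\qquad
\max_{|z|=1}\|\phi(z)\|\le\bigl(\sqrt{2n}+2^{-1/2}\bigr)s. \tag{7}$$

### B. One column from each sinusoid

For each unit-circle eigenvalue $\lambda$ of algebraic multiplicity $a$, add the frequencies $\lambda e^{\mathrm ij\kappa}$, $1\le j\le a$. The parameter $\kappa>0$ will be small, so that none of them is an eigenvalue. There are now $J\le2n+2$ frequencies.

For each frequency $z$ and each $v\in\{-1,1\}^m$, apply
$$u_k=v\operatorname{Re}z^k,\qquad 0\le k<N=\lfloor T/(2^mJ)\rfloor,$$
on a separate segment, with $k$ denoting local time. Halve the amplitude if $z=\pm1$. Set any remaining inputs to zero.

We need to average each segment without bounding its states, which may grow exponentially. Let $\psi(t)=\sum_i\psi_it^i$ be the characteristic polynomial of $A$. Let $c$ be the coefficient vector of
$$c(t)=\frac{\psi(t)}{\psi(z)}\sum_{k=0}^{N-n-1}(t/z)^k, \tag{8}$$
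placed on that segment. Apart from at most $2n$ bounded entries, $c_k=z^{-k}$. Hence $\|c\|^2=N+O(1)$ and $Uc=Nv/2+O(1)$. Moreover,
$$(t-z)c(t)=z\,\frac{\psi(t)}{\psi(z)}\bigl((t/z)^{N-n}-1\bigr).$$
Thus $Yc-zXc$ is a bounded combination of two sums $\sum_i\psi_ix_{k+i}$. By Cayley–Hamilton, each sum involves only $n$ inputs and disturbances. Therefore $Yc-zXc=O(\sqrt T)$.

Let $\Phi$ have the columns $c/(\|c\|\sqrt T)$, one for each segment. Their supports are disjoint, so $\|\Phi\|=T^{-1/2}$. Let $D$ be the diagonal matrix of their frequencies, and let $U_0$ have the columns $v/(2\sqrt{2^mJ})$. With $\hat X=X\Phi$, we obtain
$$\hat XD=A\hat X+BU_0+E,\qquad (pX-qY)\Phi=r\hat X-qBU_0-qE'. \tag{9}$$
Both errors have norm at most $\varepsilon+o(1)$, uniformly over admissible disturbances. For each fixed $\kappa$, they are at most $\delta$ once $T$ is large.

Put $\beta=\|pX-qY\|/\sqrt T$. Below, constants $C$ are independent of $p,q,\kappa,T$, and the disturbance.

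Solve the first equation of (9) on the columns belonging to $\mathcal Z$, and substitute into the second. The terms $\phi(z)v/(2\sqrt{2^mJ})$ have total norm $s/(2\sqrt J)$. The error $E$ contributes $\sum_krG_kED^{-k}$, and the unit-circle modes contribute at most $C\|r\Pi_c\|$. By (7),
$$\beta\ge\Bigl(\frac1{2\sqrt J}-\frac{\delta\sqrt{2n}}\gamma\Bigr)s-\delta\|q\|-C\|r\Pi_c\|. \tag{10}$$
The coefficient of $s$ is positive.

The added frequencies control the last term. By compactness, for every $c_0<\gamma_c$ there is $C$ such that
$$\|gB\|\ge c_0\|g\|-C\|g(zI-A)\|\qquad(|z|=1) \tag{11}$$
for all complex rows $g$. At an added frequency $z$, take $g=r(zI-A)^{-1}$. The corresponding columns of (9) give
$$\beta\ge\frac{\|gB\|}{2\sqrt J}-\delta\|g\|-C\|q\|.$$
Use (11) with $c_0=\gamma/2$. Since $\delta<\gamma/(4\sqrt J)$, we get $\|g\|\le C(\beta+\|p\|+\|q\|)$.

For the frequencies $z_1,\dots,z_a$ added near $\lambda$, partial fractions give
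$$\frac{(t-\lambda)^a}{\prod_j(t-z_j)}=1-\sum_j\frac{b_j}{z_j-t},\qquad b_j=\frac{(z_j-\lambda)^a}{\prod_{i\ne j}(z_j-z_i)}=O(\kappa).$$
The spectral projection at $\lambda$ therefore satisfies $\Pi_\lambda=\sum_jb_j(z_jI-A)^{-1}\Pi_\lambda$. Consequently,
$$\|r\Pi_c\|\le C\kappa(\beta+\|p\|+\|q\|). \tag{12}$$

### C. From single rows to the margin

Suppose $\mu<\delta\sqrt T$. Choose a sequence in (5) with denominator one and numerator at most $\delta^2T$. For $|\zeta|=1$, apply the preceding estimates to
$$p(\zeta)=\sum_{j\ge0}f_j\zeta^j,\qquad q(\zeta)=\sum_{j\ge0}f_{j+1}\zeta^j.$$
Write $\|\cdot\|_2$ for the normalized $L^2$ norm in $\zeta$ and for the $\ell^2$ norm of a sequence. Then $\|p\|_2=1$, $\|q\|_2\le1$, and $\|\beta\|_2\le\delta$. Equations (10) and (12) give $\|r\Pi_c\|_2=O(\kappa)$ and
$$\Bigl(\frac1{2\sqrt J}-\frac{\delta\sqrt{2n}}\gamma\Bigr)\|s\|_2\le2\delta+O(\kappa). \tag{13}$$

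To bound $\|s\|_2$ from below, set $y_j=f_0A^{-j}\Pi_u+f_j\Pi_c$. Since $r=f_0+q(\zeta I-A)$,
$$rR(\zeta)=f_0R(\zeta)+q(I-\Pi_c).$$
For $j\ge0$, the coefficient of $\zeta^j$ in $\zeta rR(\zeta)$ is therefore $f_j-y_j$. Its coefficient in $rR(\zeta)B-qB$ is $-y_{j+1}B$. By (7),
$$\|f-y\|_2\le\frac{\sqrt{2n}}\gamma\|s\|_2,\qquad
\|(y_{j+1}B)_{j\ge0}\|_2\le\bigl(\sqrt{2n}+2^{-1/2}\bigr)\|s\|_2.$$

The sequence $y_j-y_{j+1}A=(f_j-f_{j+1}A)\Pi_c$ has norm $O(\kappa)$. Apply the definition of $\gamma_L$ to the rows $y_L,y_{2L},\dots$, sum the squares, and replace $y_{iL}A^k$ by $y_{iL-k}$. This gives
$$\gamma_L\|y\|_2\le\|(y_{j+1}B)_{j\ge0}\|_2+O_L(\kappa).$$
Hence
$$1\le\Bigl(\frac{\sqrt{2n}}\gamma+\frac{\sqrt{2n}+2^{-1/2}}{\gamma_L}\Bigr)\|s\|_2+O_L(\kappa). \tag{14}$$

With $\gamma_L$ replaced by $\gamma$ and the remainders omitted, (13) and (14) would imply
$$\gamma\le2\sqrt J\,(5\sqrt{2n}+\sqrt2)\,\delta\le4\sqrt{26}\,(n+1)\delta<\gamma.$$
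The last inequality is strict, so the contradiction persists if we choose $L$ large and then $\kappa$ small. These choices do not depend on the record or on $T$. This proves the lower bound in (3).

### D. The order $1/n$ cannot be improved

Let $a_j=1-h^j$ and $b_j=(-1)^j$ for $1\le j\le n$. With $\mathbf 1$ the vector of ones and $e_j$ the coordinate vectors, set
$$S=[\mathbf 1\;\;he_2\;\cdots\;he_n],\qquad A=S^{-1}\operatorname{diag}(a_j)S,\qquad B=S^{-1}b.$$
Append zero columns to $B$ if $m>1$. In the coordinates $Sx$, the two Gramians defining $\gamma_s$ have entries $b_ib_j/(1-a_ia_j)$ and $(SS^\top)_{ij}/(1-a_ia_j)$. After diagonal scaling by $\sqrt{1-a_j^2}$, both tend to $I$ as $h\to0$. Thus $\gamma\to1$.

The row $\ell=\mathbf 1^\top S$ has norm at least $n$. With zero disturbance, $\ell(x_{k+1}-x_k)$ is the response to the input of the stable filter
$$\sum_{j=1}^n(-1)^j\frac{z-1}{z-a_j}.$$
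On the circle, the $j$th fraction has modulus at most $1+o(1)$. It is $o(1)$ when $|z-1|\le h^{j+1/2}$, and $1+o(1)$ when $|z-1|\ge h^{j-1/2}$. At each $z$, at most one index lies between these cases, and the indices in the second case are consecutive. The filter therefore has gain at most $2+o(1)$.

For small $h$, Lemma 2(b) gives $\varepsilon_1(T)\le3\gamma/n$ at every horizon. This completes Theorem 1. $\square$

## V. Closed Records and the Price of a Quadratic Certificate

Let $\theta$ be the minimum of $\|\ell(Y-\lambda X)\|$ over complex unit rows and $|\lambda|=1$. By Parseval's identity, $\theta^2$ is a lower bound for the quotient (5) taken over two-sided sequences. On a closed record, we can extend any one-sided sequence into the past at no more than $n$ times its cost.

**Lemma 6 (Closed records).** *If $XX^\top=YY^\top$, then $\mu\ge\theta/\sqrt{n+1}$.*

*Proof:* Assume $\theta>0$, and write $c(f,g)=\|fX-gY\|^2$. Let $\|f\|_P^2$ be the infimum of $\sum_{j\ge0}c(f_j,f_{j+1})$ over finitely supported sequences with $f_0=f$. We claim that $P\succ0$ and
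$$\min_f\{c(f,g)+n\|f\|_P^2\}\le n\|g\|_P^2\qquad\text{for all }g. \tag{15}$$

Both claims are invariant under a change of state coordinates. Since $\theta>0$ makes $XX^\top$ invertible, we may take $XX^\top=YY^\top=I$. Then $\Psi=XY^\top$ is a contraction. The identity $\|f\|_P^2=\min_g\{c(f,g)+\|g\|_P^2\}$ becomes
$$P=I-\Psi(I+P)^{-1}\Psi^\top.$$
For $f\in\ker P$, the minimizer $g$ also lies in $\ker P$ and satisfies $fX=gY$. Thus $f\mapsto g$ is a linear isometry of $\ker P$. A complex eigenvector of this isometry would give $\theta=0$. Hence $P\succ0$.

Polar decomposition gives $\Psi=(I-P)^{1/2}O(I+P)^{1/2}$ with $O$ orthogonal. Put $\tilde P=O^\top PO$. The inequality $\Psi^\top\Psi\preceq I$ is equivalent to $\tilde P\succeq P(I+P)^{-1}$, and hence to
$$P^{-1}+I-\tilde P^{-1}\succeq0.$$
This matrix has trace $n$, because $P$ and $\tilde P$ are similar. It is therefore at most $nI$, so
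$$P^{-1}+I\preceq\tilde P^{-1}+nI.$$
Apply the order-preserving map $S\mapsto I-(n+1)S^{-1}$ to obtain
$$(I-nP)(I+P)^{-1}\preceq(I-\tilde P)(I+n\tilde P)^{-1}.$$
Multiplication on both sides by $(I+P)^{1/2}$ gives $I-\Psi^\top(I+nP)^{-1}\Psi\preceq nP$. This is (15).

Return to the original coordinates, and take a finitely supported one-sided sequence of cost $\mathcal E$. Repeated use of (15) extends it to negative indices. The extension is bounded and costs at most $n\|f_0\|_P^2\le n\mathcal E$. Truncation at $-N$ and Parseval's identity give
$$\theta^2\sum_{j\ge-N}\|f_j\|^2\le(n+1)\mathcal E+\|f_{-N}Y\|^2.$$
The right side is bounded, so $f_{-N}\to0$. Letting $N\to\infty$ proves the lemma. $\square$

*Proof of Theorem 2(a).* The condition $x_T=x_0$ gives $XX^\top=YY^\top$. By Lemma 2(b), $\theta>\sqrt{n+1}\,d$. Apply Lemmas 6 and 2(a). $\square$

*Proof of Theorem 2(b).* Fix $0<\delta<\limsup\varepsilon_H(T)$ and $\varepsilon<\varepsilon'<\delta/\sqrt{n+1}$. There are inputs $u$ of arbitrarily large length $p$ that succeed at level H with noise $\delta$.

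Consider a trajectory with such an input, with $x_p=x_0$ and $\|W\|\le\varepsilon'\sqrt p$. The resolvent of $A$ is bounded on the circle, so the discrete Fourier transform gives $\sum_k\|x_k\|^2=O(p)$. For large $p$, Lemma 4 turns it into an admissible record at noise $\delta$. Lemma 2(b) then shows that the original trajectory has $\theta\ge\delta\sqrt p-O(p^{1/4})$. By Lemma 6, we can fix $p$ and $u$ so that all these closed trajectories have $\mu\ge\varepsilon'\sqrt p$.

Repeat $u$ periodically, and consider an admissible record of length $T$ at noise $\varepsilon$. Take $c$ from (8), now with $N=\lfloor T/p\rfloor$, $z=1$, and the characteristic polynomial of $A^p$. Define
$$\bar x_k=\frac1N\sum_{j<N}c_jx_{jp+k},\qquad0\le k\le p.$$
The averaged data are $X\Phi$ and $Y\Phi$, where $\|\Phi\|=(1+o(1))\sqrt{p/T}$. The averaged input is $(1-n/N)u$. The Cayley–Hamilton argument following (8) gives $\bar x_p-\bar x_0=o(1)$.

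Replacing $\bar x_p$ by $\bar x_0$ therefore produces a closed trajectory with input $u$ and disturbance norm at most $(\varepsilon+o(1))\sqrt p$. Consequently,
$$\|\Phi\|\,\mu(X,Y)\ge\mu(X\Phi,Y\Phi)\ge\varepsilon'\sqrt p-o(1).$$
For all large $T$, this gives $\mu(X,Y)>\varepsilon\sqrt T$, uniformly over disturbances. Lemma 2(a) proves (4). $\square$

*Proof of Theorem 2(c).* For large $a$, consider the chain
$$x^1_{k+1}=a(x^1_k-u_k)+w^1_k,\qquad x^{i+1}_{k+1}=ax^i_k+w^{i+1}_k\quad(1\le i<n).$$

For any input, set $x^1_T=0$ and $x^1_k=u_k+x^1_{k+1}/a$ for $1\le k<T$. This trajectory needs only the disturbance $w^1_0$, which is bounded independently of $T$. It also has $|x^1_k|\le a/(a-1)$.

Take $f_j=(1-j/n)a^{-j}e_{j+1}^\top$ for $0\le j<n$, and zero afterwards. Each of the $n$ rows $f_jX-f_{j+1}Y$ is a delayed copy of the first state row, divided by $n$. Lemma 2(a) gives
$$\limsup_{T\to\infty}\varepsilon_3(T)\le\frac a{(a-1)\sqrt n}. \tag{16}$$

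For level H, repeat a $\pm1$ de Bruijn sequence of order $n+1$. Its $n+1$ consecutive shifts are orthogonal over a period. Let $\varepsilon\le2$ and $\tilde x_k=x_k-x_{k+1}/a$. The dynamics give $a^{1-i}\tilde x^i_k=u_{k-i+1}$ on $n\le k<T$, up to an error sequence of norm $O(\sqrt T/a)$. Constants here depend only on $n$.

Let $|\lambda|\ge1$ and write $\ell=(\phi_1,\phi_2/a,\dots,\phi_n/a^{n-1})$. Put $\phi_0=\phi_{n+1}=0$ and $b_i=\phi_{i+1}-\lambda\phi_i$ for $0\le i\le n$. Since $\lambda\phi_i=-\sum_{j\ge i}\lambda^{i-j}b_j$ and $b_0=\phi_1$,
$$|\lambda|\,\|\phi\|\le n\|b\|,\qquad|\phi_1|^2\le n(\|b\|^2-|\phi_1|^2).$$
Hence $\|\ell\|\le(\sqrt{n/(n+1)}+n/a)\|b\|$.

On $n\le k<T-1$, the sequence $\ell(\tilde x_{k+1}-\lambda\tilde x_k)$ equals $\sum_ib_iu_{k+1-i}$ up to an error of norm $O(\|b\|\sqrt T/a)$. Its norm is at most $(1+1/a)\|\ell(Y-\lambda X)\|$. Orthogonality of the shifts now gives
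$$\|\ell(Y-\lambda X)\|\ge\Bigl(\sqrt{\tfrac{n+1}n}-O(1/a)-o(1)\Bigr)\sqrt T\,\|\ell\|,$$
uniformly in $\ell$, $\lambda$, and the disturbance. By Lemma 2(b),
$$\liminf_{T\to\infty}\varepsilon_H(T)\ge\sqrt{(n+1)/n}-O(1/a).$$
Compare with (16) and let $a\to\infty$. $\square$

## VI. Conclusion and Future Work

For long predetermined experiments, the three stabilization requirements are governed by the same ratio $\gamma$. Instability, nonnormality, and clustered eigenvalues cannot separate them by more than a factor depending on $n$ and $m$. The restriction to long experiments is necessary, since a single sample already separates levels 1 and 3 without bound for scalar plants [1].

Theorem 1 brackets the tolerances without determining their exact values or proving that they converge. The exact factor in Theorem 2 concerns complex alternatives. With real alternatives, we have placed the worst long-horizon ratio between levels 1 and 3 in the interval from $\sqrt{n+1}$ to $30(n+1)\sqrt m$. Its precise order remains open. We also give no bound on the required duration, and an implementation would need to know how accurately the eigenvalues must be estimated before the frequencies are chosen.

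## Appendix: The Gramian Limit and the Sampling Inequality

*Proof of Lemma 1.* Test (2) with a minimizer for $\gamma_s$, with a minimizer for $\gamma_c$, and with $\ell A^{-L}$, where $\ell$ attains $\gamma_u$. This gives $\limsup\gamma_L\le\min\{\gamma_s,\gamma_c,\gamma_u\}$.

For the converse, split $f_k=\ell A^k$, $0\le k\le L$, into its three spectral parts. For some $\vartheta<1$,
$$\|f^s_k\|\le C\vartheta^k\|f^s\|_2,\qquad\|f^u_k\|\le C\vartheta^{L-k}\|f^u\|_2.$$
For a nonzero row $g=g\Pi_c$, both sums $\sum_{k\ge0}\|gA^{\pm k}\|^2$ diverge. Monotonicity and compactness make the divergence uniform over unit rows. Every index has at least $L/2$ neighbors on one side, so $\max_k\|f^c_k\|=o(1)\|f^c\|_2$.

All cross terms in the squared numerator and denominator of (2) are therefore $o(1)$ times $\|f^s\|_2^2+\|f^c\|_2^2+\|f^u\|_2^2$. The stable and unstable quotients are at least $\gamma_s-o(1)$ and $\gamma_u-o(1)$.

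For the remaining part, apply the compactness inequality (11) to $g(z)=\sum_{k<L}f^c_kz^{-k}$. Here
$$g(z)(zI-A)=zf^c_0-z^{1-L}f^c_L,$$
which has norm $o(1)\|f^c\|_2$. By Parseval's identity, this quotient is at least $c_0-o(1)$ for every $c_0<\gamma_c$. $\square$

*Proof of Lemma 5.* Let $\mathcal Z_\pm=\{z:\Theta(z)=\pm\omega\}$ and $\sigma_z=1/|\Theta'(z)|$. Clark's quadrature [10] states that, for either sign,
$$\int|h|^2=\sum_{z\in\mathcal Z_\pm}\sigma_z|h(z)|^2 \tag{17}$$
whenever $h$ is a polynomial of degree at most $\nu$ divided by $\prod_i(1-\bar\alpha_iz)$. Integration is over the circle with normalized measure. On the circle, this denominator and $\chi$ have proportional moduli, so (17) also holds with denominator $\chi$.

Taking $h=1$ shows $\sigma_z\le1$. Adding the two quadratures for $\phi$ gives $\|\phi_0\|^2\le\int\|\phi\|^2\le s^2/2$.

The divided difference $(\phi(z)-\phi(\zeta))/(z-\zeta)$ has the permitted form in each variable. Fourier expansion, followed by (17) in both variables, gives
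$$\sum_k|k|\,\|\phi_k\|^2=\iint\frac{\|\phi(z)-\phi(\zeta)\|^2}{|z-\zeta|^2}
=\sum_{z\in\mathcal Z_+}\sum_{\zeta\in\mathcal Z_-}\frac{\sigma_z\sigma_\zeta}{|z-\zeta|^2}\|\phi(z)-\phi(\zeta)\|^2.$$
For $\zeta\in\mathcal Z_-$, apply both quadratures to $h(z)=(\Theta(z)+\omega)/(z-\zeta)$. This yields
$$\sum_{z\in\mathcal Z_+}\frac{4\sigma_z}{|z-\zeta|^2}=\frac1{\sigma_\zeta}.$$
By symmetry, every row and column of weights in the double sum totals $1/4$. The bound $\|\phi(z)-\phi(\zeta)\|^2\le2\|\phi(z)\|^2+2\|\phi(\zeta)\|^2$ finishes the proof. $\square$
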